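\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{mechanism}{Mechanism}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\OPT}{OPT}

\begin{document}
\title{On Independence of Irrelevant Candidates in Multi-winner Elections: A One-Point Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Independence of Irrelevant Candidates}
\institute{}
\maketitle

\begin{abstract}
We consider elections in which every voter names one of $m$ candidates, a
committee of $w<m$ winners is chosen, and a voter pays her distance to the
closest winner. Auricchio, Ren, Wang and Zhang showed that, for $w<m-1$ and a
particular simplex of candidates, every strategyproof mechanism is
\emph{independent of irrelevant candidates}: moving votes among the non-members
of a committee does not change its probability. We prove this in a few lines,
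using a single voter position for each committee. The proof applies to all
affinely independent candidates in a Euclidean space, with voters anywhere in
that space, and it characterizes the strategyproof mechanisms there. We also
give a short proof that, in every metric space, Random Sequential Dictator has
distortion at most $1+2w\sigma$, where $\sigma$ is the largest distance between
two candidates divided by the smallest. The case $w=2$ is their bound
$1+4\sigma$.
\end{abstract}

\section{Introduction}
Mechanism design asks how good collective decisions can be made from the reports
of self-interested agents. In metric voting, voters and candidates are points of
a metric space, and voters want a winner close to them. A mechanism is judged by
whether it rewards misreporting, and by its \emph{distortion}~\cite{PR}, the
largest factor by which its total cost can exceed the optimum.

Auricchio, Ren, Wang and Zhang~\cite{ARWZ} examine both criteria when $w$
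winners must be chosen and each ballot carries just one name. They bound the
distortion in terms of the aspect ratio $\sigma$ of the candidates. Their main
structural theorem says that, on a suitable configuration of candidates,
strategyproofness forces \emph{independence of irrelevant candidates} (IIC).
Their characterization of Random Dictator and their impossibility result for
anonymous deterministic mechanisms both rest on this theorem.

The apparent obstacle to proving it is that strategyproofness constrains an
expected cost, which mixes the probabilities of all committees, whereas IIC
concerns one committee $C$ at a time. Consider, however, a voter whose nearest
candidates are exactly the non-members of $C$. Every committee other than $C$
contains one of her favorites, so the probability of $C$ is all she cares about.
It remains to find such a voter, and this is a matter of linear equations.

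\subsection{Our Contribution and Technique Overview}
Our main contribution is a short proof of the IIC theorem
(Theorem~\ref{thm:iic}). The proof in~\cite{ARWZ}, the only earlier one we know,
has three cases. Each constructs a family of voter positions with two or three
parameters, obtains an identity among three square roots, and argues that a cross
term in the squared identity must vanish. The last case isolates only a sum of
probabilities, from which the previous case is subtracted. We replace all of
this by one point, at which the expected cost is a strictly increasing function
of the probability of $C$ alone.

The argument needs only that the candidates be affinely independent, as they are
in the configuration of~\cite{ARWZ}. For such candidates it also gives a
necessary and sufficient condition for strategyproofness
(Corollary~\ref{cor:char}).

Our second contribution concerns Random Sequential Dictator in general metric
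spaces. In~\cite{ARWZ}, the bound $1+4\sigma$ for $w=2$ comes from computing the
probability of each pair and summing over pairs, and the bound for $w>2$ is
$1+2(n-w)\sigma$ with $n$ voters. A union bound over the $w$ seats avoids the
computation and gives $1+2w\sigma$ for every $w$, independently of $n$
(Theorem~\ref{thm:rsd}).

For completeness, Section~\ref{sec:nonsp} proves the two bounds of~\cite{ARWZ}
that do not involve incentives. The arguments there are condensed versions of
theirs, and we claim no new idea for them. The proof of Theorem~\ref{thm:iic}
does not use that section, and none of our proofs relies on a cited result.

\subsection{Related Work}
Distortion is due to Procaccia and Rosenschein~\cite{PR}, and its metric version
to Anshelevich, Bhardwaj and Postl~\cite{ABP}. The closest precursor of our
argument is the single-winner work of Feldman, Fiat and Golomb~\cite{FFG}. They
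observe that a voter with several truthful reports must have the same cost under
all of them. They apply this to a point tied among all but one of the vertices
of a regular simplex. The same indifference principle is used in~\cite{ARWZ}.
What we add is to tie the whole complement of a committee, on an arbitrary
simplex. To find the tie we linearize squared distances, a standard device for
Voronoi diagrams~\cite{ES}. Corollary~\ref{cor:char} is in the spirit of
Gibbard's description of strategyproof lotteries on ranked ballots as localized
and nonperverse~\cite{Gib}.

\emph{Multi-winner setting.}
Chen, Li and Wang~\cite{CLW} treat $w=m-1$ with known candidate positions. There
every voter's expected cost depends on the probability of just one committee,
and they use this to verify that a mechanism is strategyproof. The estimates in
Lemma~\ref{lem:cost} come from their paper and from~\cite{ARWZ}. In
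Theorem~\ref{thm:rsd}, the current cost cancels against the denominator of a
sampling probability. This idea is familiar from the analyses of
$k$-means++~\cite{AV} and of proportional mechanisms for facility
location~\cite{FT,LSWZ}.

\section{Preliminaries}
Fix a metric space $(S,d)$, a set $M=\{y_1,\dots,y_m\}\subseteq S$ of distinct
candidates, and an integer $1\le w<m$. A \emph{committee} is a subset of $M$ of
size exactly $w$. There are $n$ voters. Voter $i$ has a private position $x_i$,
which may be any point of $S$, and her cost for a committee $C$ is
$d(x_i,C)=\min_{y\in C}d(x_i,y)$. She casts a vote $a_i\in M$, which is
\emph{truthful} if $a_i$ is one of the candidates nearest to $x_i$.

A \emph{mechanism} maps each profile $\mathbf a=(a_1,\dots,a_n)$ to a random
committee, equal to $C$ with probability $p_C(\mathbf a)$. It is
\emph{anonymous} if permuting the voters leaves these probabilities unchanged.
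As in~\cite{ARWZ,CLW,FFG}, it is \emph{strategyproof} if, for all $i$, $x_i$ and
votes $\mathbf a_{-i}$ of the others, every truthful vote minimizes the expected
cost
\[
  \sum_C p_C(a_i,\mathbf a_{-i})\,d(x_i,C)
\]
over $a_i\in M$. Mechanisms see the names of the candidates but not their
positions. Only Theorem~\ref{thm:lb} uses this restriction.

The social cost of $C$ is $\SC(C)=\sum_i d(x_i,C)$. We write $C^*$ for a
committee minimizing it, and $\OPT=\SC(C^*)$. Let $d_{\max}$ and $d_{\min}$ be
the largest and smallest distances between distinct candidates, and let
$\sigma=d_{\max}/d_{\min}$. For a given $\sigma$, the \emph{distortion} of a
mechanism is the least $\rho$ such that its expected social cost is at most
$\rho\cdot\OPT$ on all instances with that ratio and truthful votes. Finally,
for $A\subseteq M$, let $u(A)=|\{i:a_i\notin A\}|$ count the votes cast
outside $A$.

\section{Distortion Without Strategyproofness}\label{sec:nonsp}
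We begin with the two bounds showing that the best distortion is linear in
$\sigma$ when $w\ge2$.

\begin{theorem}[\cite{ARWZ}]\label{thm:lb}
For $2\le w<m$ and $\sigma\ge1$, every mechanism that does not see the
candidates' positions has distortion at least $1+\frac{w-1}{w+1}(\sigma-1)$.
\end{theorem}

\begin{proof}
Put one voter on each of $w+1$ candidates. Let $q_1\le\dots\le q_{w+1}$ be the
probabilities that these candidates lose, and call them $y_1,\dots,y_{w+1}$
accordingly. One of them always loses, so $\sum_jq_j\ge1$, and hence
$\sum_{j\ge3}q_j\ge\frac{w-1}{w+1}$. The $q_j$ do not depend on the metric, so
we may now set $d(y_1,y_2)=1$ and put all other pairs of candidates at distance
$\sigma$. Then $\OPT=1$, while the expected social cost is at least
$\sum_jq_j+(\sigma-1)\sum_{j\ge3}q_j$. \qed
\end{proof}

Both of our upper bounds use the following comparison of costs with vote counts.

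\begin{lemma}\label{lem:cost}
Under truthful votes, every committee $C$ satisfies
\[
  \SC(C)\le\OPT+d_{\max}\,u(C),
  \qquad\text{and}\qquad
  d_{\max}\,u(C^*)\le2\sigma\OPT .
\]
\end{lemma}

\begin{proof}
Since $d(x_i,a_i)\le d(x_i,C^*)$, the triangle inequality gives
\[
  d(x_i,C)\le d(x_i,C^*)+d(a_i,C),
  \qquad
  d(a_i,C^*)\le2d(x_i,C^*).
\]
Sum over $i$. The distance from $a_i$ to a committee is $0$ if $a_i$ is a
member, and lies in $[d_{\min},d_{\max}]$ otherwise. \qed
\end{proof}

\begin{mechanism}[Single Non-Transferable Vote, SNTV]
Elect $w$ candidates with the highest vote counts, resolving ties in any way.
\end{mechanism}

\begin{theorem}[\cite{ARWZ}]
SNTV has distortion at most $1+2\sigma$.
\end{theorem}

\begin{proof}
Its output $C$ has $u(C)\le u(C^*)$. Apply Lemma~\ref{lem:cost}. \qed
\end{proof}

\section{Distortion With Strategyproofness}\label{sec:sp}
We now turn to the main theorem. We first recall the property in question and
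the configuration on which it was established.

\begin{definition}
A mechanism is \emph{independent of irrelevant candidates} (IIC) if, for every
committee $C$, we have $p_C(\mathbf a)=p_C(\mathbf b)$ whenever $\mathbf b$
arises from $\mathbf a$ by replacing votes outside $C$ with other votes
outside $C$.
\end{definition}

For an anonymous mechanism and fixed $n$, this says that $p_C$ is a function of
the vote counts of the members of $C$, which is how IIC is written
in~\cite{ARWZ}. Indeed, if two profiles share these counts, then after permuting
the voters they differ only in votes outside $C$. We do not assume anonymity.

\begin{definition}[Candidate Profile II of~\cite{ARWZ}]
The space is Euclidean $\mathbb R^{m-1}$, the candidates $y_1,\dots,y_{m-1}$ are
the standard basis vectors, and $y_m=(r,\dots,r)$ for a large real number $r$.
\end{definition}

The basis vectors affinely span the hyperplane of coordinate sum $1$, so these
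$m$ points are affinely independent as soon as $r\ne1/(m-1)$. (That one value
plays no role in~\cite{ARWZ}; the Appendix settles it as well.) The next theorem
therefore contains the IIC theorem of~\cite{ARWZ}, which concerns Candidate
Profile~II with $w<m-1$.

\begin{theorem}\label{thm:iic}
If $S$ is a Euclidean space and the candidates are affinely independent, then
for every $1\le w<m$, every strategyproof mechanism is IIC.
\end{theorem}

The idea is to place a voter so that $C$ is the only committee containing none
of her favorites.

\begin{proof}
Fix a committee $C$, with indicator function $\mathbf 1_C$. An affine function
can take any prescribed values on affinely independent points, so there are
$x\in S$ and $c\in\mathbb R$ with
$2\langle x,y\rangle+c=\|y\|^2-\mathbf 1_C(y)$ for all $y\in M$. Equivalently,
\[
  \|x-y\|^2=\|x\|^2+c+\mathbf 1_C(y)\qquad\text{for all }y\in M.
\]
Thus the non-members of $C$ are at a common distance $\alpha$ from $x$, and the
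members are at a common distance $\beta>\alpha$.

All committees have the same size, so each committee other than $C$ contains a
non-member of $C$. The expected cost of a voter $i$ located at $x$ is therefore
\begin{equation}\label{eq:cost}
  \alpha+(\beta-\alpha)\,p_C(a_i,\mathbf a_{-i}).
\end{equation}
Every vote outside $C$ is truthful for her, so it minimizes~\eqref{eq:cost}.
That is, for all $i$ and $\mathbf a_{-i}$,
\begin{equation}\label{eq:min}
  p_C(a_i,\mathbf a_{-i})=\min_{y\in M}p_C(y,\mathbf a_{-i})
  \qquad\text{whenever }a_i\notin C.
\end{equation}
The right-hand side does not depend on $a_i$. Hence replacing one vote outside
$C$ with another preserves $p_C$, and doing so one voter at a time gives IIC.
\qed
\end{proof}

The condition just obtained is also sufficient.

\begin{corollary}\label{cor:char}
For affinely independent candidates in a Euclidean space, a mechanism is
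strategyproof if and only if~\eqref{eq:min} holds for all $C$, $i$ and
$\mathbf a_{-i}$. The ``if'' direction holds for any candidates in any metric
space.
\end{corollary}

\begin{proof}
Necessity was shown above. Conversely, let $a_i$ be truthful for $x_i$. The
expected cost of voting for $y$ is
\[
  d(x_i,a_i)+\sum_{C\not\ni a_i}p_C(y,\mathbf a_{-i})
  \bigl(d(x_i,C)-d(x_i,a_i)\bigr).
\]
The differences of distances are nonnegative, so by~\eqref{eq:min} the choice
$y=a_i$ minimizes every term. \qed
\end{proof}

We close with the distortion of a strategyproof mechanism from~\cite{ARWZ}.

\begin{mechanism}[Random Sequential Dictator]
Read the votes in a uniformly random order and elect the first $w$ distinct
names. If fewer than $w$ names occur, fill the remaining seats arbitrarily.
\end{mechanism}

\begin{theorem}\label{thm:rsd}
In every metric space and for every $1\le w<m$, Random Sequential Dictator is
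strategyproof and has distortion at most $1+2w\sigma$.
\end{theorem}

\begin{proof}
For any fixed order, either a truthful voter has her vote elected, or the
committee is full before her turn. In neither case can another vote help her.

If at most $w$ candidates receive votes, every voter gets a favorite and the
outcome is optimal. Otherwise, let $C_t$ consist of the first $t$ winners, with
$C_0=\emptyset$, and let $E_t$ be the event that the $t$-th winner is outside
$C^*$. Given $C_{t-1}$, this winner is named by a uniformly random one of the
$u(C_{t-1})$ votes outside $C_{t-1}$, since none of them has been read yet. Hence
\[
  \Pr[E_t\mid C_{t-1}]\le\frac{u(C^*)}{u(C_{t-1})}.
\]
If no $E_t$ occurs, then $C_w=C^*$. Since $u(C_w)\le u(C_{t-1})$ for all
$t\le w$, Lemma~\ref{lem:cost} shows that in every case
\[
  \SC(C_w)-\OPT\le\sum_{t=1}^w d_{\max}\,u(C_{t-1})\,\mathbf 1_{E_t}.
\]
Each of the $w$ terms has expectation at most
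$d_{\max}\,u(C^*)\le2\sigma\OPT$. \qed
\end{proof}

\section{Conclusion and Future Work}
For affinely independent candidates in a Euclidean space, each committee has a
voter position at which only that committee's probability matters. Independence
of irrelevant candidates is what strategyproofness says at this position.

Two questions seem natural. First, which affinely dependent configurations force
IIC? The Appendix shows that some do and some do not. Second, the coefficient of
$\sigma$ is below $1$ in Theorem~\ref{thm:lb} and is $2w$ in
Theorem~\ref{thm:rsd}. Can a strategyproof mechanism achieve a coefficient that
does not depend on $w$?

\begin{thebibliography}{10}

\bibitem{ABP}
Anshelevich, E., Bhardwaj, O., Postl, J.: Approximating optimal social choice
under metric preferences. In: AAAI (2015)

\bibitem{AV}
Arthur, D., Vassilvitskii, S.: $k$-means++: The advantages of careful seeding.
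In: SODA (2007)

\bibitem{ARWZ}
Auricchio, G., Ren, Z., Wang, Z., Zhang, J.: On the distortion of multi-winner
election using single-candidate ballots. arXiv:2205.09386

\bibitem{CLW}
Chen, X., Li, M., Wang, C.: Favorite-candidate voting for eliminating the least
popular candidate in a metric space. In: AAAI (2020). arXiv:1911.12109

\bibitem{ES}
Edelsbrunner, H., Seidel, R.: Voronoi diagrams and arrangements. Discrete \&
Computational Geometry \textbf{1}, 25--44 (1986)

\bibitem{FFG}
Feldman, M., Fiat, A., Golomb, I.: On voting and facility location. In: EC
(2016). arXiv:1512.05868

\bibitem{FT}
Fotakis, D., Tzamos, C.: Winner-imposing strategyproof mechanisms for multiple
facility location games. In: WINE (2010)

\bibitem{Gib}
Gibbard, A.: Manipulation of schemes that mix voting with chance. Econometrica
\textbf{45}(3), 665--681 (1977)

\bibitem{LSWZ}
Lu, P., Sun, X., Wang, Y., Zhu, Z.A.: Asymptotically optimal strategy-proof
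mechanisms for two-facility games. In: EC (2010)

\bibitem{PR}
Procaccia, A.D., Rosenschein, J.S.: The distortion of cardinal preferences in
voting. In: Cooperative Information Agents (2006)

\end{thebibliography}

\appendix
\section*{APPENDIX}
\section{The Degenerate Value of $r$ in Section~\ref{sec:sp}}
Candidate Profile II is used in~\cite{ARWZ} with $r$ large, and
Theorem~\ref{thm:iic} covers every $r\ne1/(m-1)$. We record what happens at the
remaining value. Nothing above depends on this.

\begin{proposition}
Take the points of Candidate Profile II with $r=1/(m-1)$, and let $1\le w<m-1$.
If $m\ge4$, every strategyproof mechanism is IIC. If $m=3$, this fails already
for two voters.
\end{proposition}

\begin{proof}
Let $m\ge4$. Let $D\subsetneq M$ contain $k\ge1$ basis vectors, and let $x$ be
$-t$ times their sum. Then $\|x-y\|^2-\|x\|^2$ equals $1+2t$ at these basis
vectors, $1$ at the others, and $r(1+2kt)$ at $y_m$. As $0<r<1$, we can choose
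$t>0$ with $r(1+2kt)=1+\mathbf 1_D(y_m)$. The candidates nearest to $x$ are then
exactly those outside $D$; call their distance $\alpha$.

Taking $D=C$ gives~\eqref{eq:cost} with $\beta=d(x,C)>\alpha$, and
hence~\eqref{eq:min}, for every committee $C\ne\{y_m\}$. It remains to treat
$w=1$ and $C=\{y_m\}$. Suppose a voter switches between $y_j$ and $y_l$, where
$j,l<m$. Pick $h\notin\{j,l,m\}$ and take $D=\{y_h,y_m\}$. Both votes are
truthful at $x$, so the switch preserves
\[
  \alpha+\bigl(d(x,y_h)-\alpha\bigr)p_{\{y_h\}}
        +\bigl(d(x,y_m)-\alpha\bigr)p_{\{y_m\}}.
\]
It preserves $p_{\{y_h\}}$ by~\eqref{eq:min}, and so it preserves $p_{\{y_m\}}$.

If $m=3$, then $w=1$ and the candidates lie on a line in the order
$y_1,y_3,y_2$. Elect the earliest candidate in this order that receives a vote.
If a truthful vote loses, the winner precedes it, and the voter can only move
the winner earlier still. This does not help her, because distance to a point is
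convex along a line. So the mechanism is strategyproof. However, it elects $y_3$
on the profile $(y_2,y_3)$ and not on $(y_1,y_3)$, so it is not IIC. \qed
\end{proof}

\end{document}
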